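\documentclass[11pt,a4paper]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

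\title{Convex and Evenly Convex Optimization Problems\\ That Need No Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Given a family of proper convex functions on finite dimensional spaces, consider all feasible problems assembled from its members and from polyhedral functions by positive combinations and affine substitutions. We determine the families for which all these problems have zero duality gap, and likewise for strong, converse and total duality. In each case there is a largest family, and membership is decided for one function at a time. We then determine the families for which the value function is always evenly convex, and those for which the closedness-type conditions of the $c$-conjugation scheme always hold. The answer rests on a dichotomy: there are exactly two maximal classes of evenly convex sets that are stable under sums and affine images. One of them corresponds to converse duality and the other to strong duality. We also obtain a minimax theorem without compactness or closedness, for the largest possible class of strategy sets.

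\section{Introduction}

In the perturbational approach to convex duality \cite{R1970} one asks four questions about a primal-dual pair. Do the optimal values agree (\emph{zero duality gap})? If so, is the dual problem solvable (\emph{strong duality}), is the primal one (\emph{converse duality}), or are both (\emph{total duality})? A positive answer usually requires a regularity condition, which depends on the relative position of all the data. Some classes of problems need none. Besides linear programs, the duality gap vanishes for all feasible programs with faithfully convex data \cite{R1971} and for all feasible monotropic programs \cite{R1984}. Bertsekas \cite{B2008} admitted further types of terms in a monotropic objective. Tseng \cite{T2009} admitted separable constraints, and also treated weakly analytic ones. Conditions on an individual problem which explain some of these results were given in \cite{BC2010,BBY2014}. In the opposite direction, Shapiro and Nemirovski \cite{SN2003} showed that only polyhedral cones share the duality theorem of linear programming. These works do not say exactly which functions can be put on such a list, or whether functions from two different lists can be used in the same problem.

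The same question arises for problems with strict inequalities. Their natural setting is that of \emph{evenly convex} (e-convex) sets, the intersections of open halfspaces introduced by Fenchel \cite{F1952}, and of the functions whose epigraphs are such sets \cite{RVP2011}. Mart\'inez-Legaz and Vicente-P\'erez \cite{MLVP2011} adapted conjugation to these functions. With this $c$-conjugation scheme, Fajardo \cite{F2015} derived strong duality from a closedness-type condition (C5). Fajardo, Grad and Vidal \cite{FGV} derived converse duality from a condition $(\overline{\rm C5})$, whose main requirement is that a projection of the epigraph of the perturbation function be e-convex. They also related total duality to saddle-points. Even convexity is not preserved by projections (see \cite{KMZ2007}), so these conditions have to be verified anew for each problem.

Our aim is to find all the data for which no verification is needed. We fix a family of convex functions and look at all the feasible problems that can be built from it. The first main result, Theorem~\ref{th:main1}, says that each of the four duality statements holds for all these problems as soon as it holds for each single function of the family, up to a linear term, under affine constraints. Hence for each statement there is a largest admissible family. For zero duality gap it contains the separable and the finite faithfully convex data mentioned above, together with many nonclosed ones, and all of them can be mixed freely in objective and constraints. The second main result, Theorems~\ref{th:sets} and~\ref{th:main2}, classifies the families for which the value function is always e-convex, and those for which (C5) or $(\overline{\rm C5})$ always holds. Here free mixing is impossible. Either all the domains are closed and without flat asymptotes, or they all have a Hahn--Banach extension property, which forces them to be polyhedral near each of their own points. For a family of constraint sets this means that the value function is always e-convex if and only if converse duality always holds or strong duality always holds.

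The closest earlier result we know is Klee's theorem that closed convex sets without flat asymptotes are stable under finite intersections \cite{K1960}, see also \cite{MNS}. It is the case of indicator functions in our statement on converse duality. Sets with e-convex projections, and locally polyhedral sets without asymptotes, occur in Klee's maximal separation theorems \cite{K1968}. Our inductions use the facial reduction of Borwein and Wolkowicz \cite{BW1981} in a two-sided form, which Scott \cite{S2025} has recently used to construct modified dual problems. In the present paper the dual problem is left unchanged. Classifying problems by their permitted building blocks is an idea taken from constraint satisfaction \cite{S1978}, and libraries of convex functions are the basis of disciplined convex programming \cite{GBY2006}.

Section~\ref{se2} fixes the notation and recalls the known results that we use. Section~\ref{se3} contains the classification for the four duality statements, followed by membership tests and an application to Lagrange duality. The dichotomy for even convexity is proved in Section~\ref{se4}. Section~\ref{se5} deals with total duality and the minimax theorem, and Section~\ref{se6} with the limits of the results.

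\section{Preliminaries}\label{se2}

All spaces are finite dimensional and Euclidean. We write $\cl C$, $\ri C$, $\aff C$ and $\delta_C$ for the closure, the relative interior, the affine hull and the indicator function of a set $C$. Convex functions are not assumed to be lower semicontinuous (lsc). Polyhedra are nonempty and closed, and polyhedral functions are proper and lsc. A \emph{flat} is a nonempty affine set. Every flat has the form $A^{-1}(0)$ for an affine map $A$, and the affine functions vanishing on it are then the functions $\ip{A(\cdot)}{y^*}$. An affine function that is bounded above on a flat is constant there.

A set $C$ is \emph{e-convex} if for every $z\notin C$ some affine function vanishes at $z$ and is negative on $C$. An extended real valued function, proper or not, is e-convex if its epigraph is. It follows from the definition that every e-convex set satisfies
\begin{equation}\label{eq:seg}
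x\in C,\quad y\in\cl C\quad\Longrightarrow\quad [x,y[\;\subseteq C .
\end{equation}

The next facts can be found in \cite{R1970}: i) in Theorems 16.4 and 20.1, ii) in Theorem 11.3, iii) in Corollary 7.2.1 and Theorem 12.1, and iv) in Corollary 27.3.2.

\begin{theorem}\label{th:R}
\begin{enumerate}
\item[i)] Let $f,g$ be proper and convex and let $a\le f+g$ be affine. Suppose that $\ri\dom f\cap\ri\dom g\ne\emptyset$, or that $f,g$ are polyhedral and their domains meet. Then $a=b_1+b_2$ with affine functions $b_1\le f$ and $b_2\le g$.
\item[ii)] If $C,D$ are nonempty convex sets with $\ri C\cap\ri D=\emptyset$, there is an affine function $u$ with $u\ge0$ on $C$ and $u\le0$ on $D$ which does not vanish identically on $C\cup D$.
\item[iii)] An lsc convex function that is finite somewhere is the supremum of its affine minorants.
\item[iv)] A polyhedral function attains its infimum over a flat whenever this infimum is finite.
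\end{enumerate}
\end{theorem}

We also need a theorem of Mirkil \cite{M1957}, see also \cite{K1959}.

\begin{theorem}\label{th:Mirkil}
A convex cone all of whose linear images are closed is polyhedral.
\end{theorem}

Let $W=X^*\times X^*\times\R$. For a proper function $f$ on $X$ with Fenchel conjugate $f^*$, the \emph{$c$-conjugate} of \cite{MLVP2011} is the function on $W$ given by
\begin{equation}\label{eq:c}
f^c(x^*,u^*,\alpha)=
\begin{cases}
f^*(x^*)&\text{if }\ip{x}{u^*}<\alpha\text{ for all }x\in\dom f,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
A proper convex function $\Phi$ on $X\times Y$ with $0\in\Pr_Y(\dom\Phi)$ has the \emph{value function} $p(y)=\inf_x\Phi(x,y)$ and defines the problems
\[
(GP)\quad\inf_{x\in X}\Phi(x,0),\qquad\qquad
(GD_c)\quad\sup_{y^*,v^*\in Y^*,\ \alpha>0}\big\{-\Phi^c((0,y^*),(0,v^*),\alpha)\big\}.
\]
By \eqref{eq:c} nothing is lost by taking $v^*=0$ and $\alpha=1$, so that
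\begin{equation}\label{eq:dual}
v(GD_c)=\sup_{y^*\in Y^*}\ \inf_{x,y}\,\{\Phi(x,y)-\ip{y}{y^*}\}\le v(GP),
\end{equation}
and $(GD_c)$ is solvable exactly when this supremum is attained. Our duality statements therefore apply to the classical dual problem too. In strong, converse and total duality we require solvability only when $v(GP)$ is finite.

The two closedness-type conditions are
\begin{gather}
{\Pr}_{W\times\R}(\epi\Phi^c)=\epi\Phi(\cdot,0)^c,\tag{C5}\label{C5}\\
{\Pr}_{Y\times\R}(\epi\Phi)\ \text{ is e-convex and functionally representable}.\tag{$\overline{\rm C5}$}\label{C5b}
\end{gather}
For e-convex $\Phi$, the first one is equivalent to the e$'$-convexity of its left-hand side \cite[Lem.~5.3]{F2015}. In the second one, taken from \cite[Sect.~3]{FGV}, functional representability means that the projection contains $(y,p(y))$ whenever $p(y)$ is finite. Thus \eqref{C5b} holds if and only if $p$ is e-convex and every finite infimum $p(y)$ is attained.

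\section{Duality without Regularity Conditions}\label{se3}

\subsection{The largest admissible families}

\begin{definition}
A \emph{library} is an arbitrary family $\cF$ of proper convex functions, possibly on different spaces. An \emph{$\cF$-model} is a perturbation function
\[
\Phi(x,y)=\sum_{i=1}^m\lambda_if_i(T_i(x,y))\qquad\text{with}\quad 0\in{\Pr}_Y(\dom\Phi),
\]
where $\lambda_i>0$, the maps $T_i$ are affine, and each $f_i$ is polyhedral or belongs to $\cF$. The spaces $X,Y$ and the number $m$ are arbitrary.
\end{definition}

Constraints enter through indicator functions. For instance, the inequalities $g(T(x,y))\le t$ become available by putting $\delta_{\epi g}$ in the library. If $\Phi$ is an $\cF$-model and $y_0\in\dom p$, then $\Phi(\cdot,y_0+\cdot)$ is an $\cF$-model as well.

The following classes are defined by properties of a single function.

\begin{definition}
Let $f$ be proper and convex. A \emph{test pair} $(M,a)$ for $f$ consists of a flat $M$ meeting $\dom f$ and an affine function $a$ with $a\le f$ on $M$. For $\eps\ge0$, an \emph{$\eps$-extension} of it is an affine function $b$ with $b\le f$ everywhere and $b=a-\eps$ on $M$. We write
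\begin{enumerate}
\item[i)] $f\in\cG$, and call $f$ \emph{gap-free}, if every test pair has an $\eps$-extension for every $\eps>0$;
\item[ii)] $f\in\cS$ if every test pair has a $0$-extension;
\item[iii)] $f\in\cC$ if $f\in\cG$ and, for every test pair, $f-a$ attains its infimum over $M$.
\end{enumerate}
A nonempty convex set $C$ is \emph{gap-free} if $\delta_C\in\cG$. We write $C\in\cH$ if $\delta_C\in\cS$, and $C\in\cK$ if all affine images of $C$ are closed.
\end{definition}

Clearly $\cS\subseteq\cG$. The members of $\cK$ are Klee's closed convex sets without flat asymptotes \cite{K1960,MNS}. A set belongs to $\cH$ when it has the Hahn--Banach property that each affine inequality valid on a nonempty section extends to one valid on the whole set.

\begin{lemma}\label{le:ext}
Let $(M,a)$ be a test pair for $f$, with $M=A^{-1}(0)$.
\begin{enumerate}
\item[i)] If $M$ meets $\ri\dom f$, or if $f$ is polyhedral, there is a $0$-extension.
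\item[ii)] There are $\eps$-extensions for all $\eps>0$ if and only if $\liminf_k(f-a)(x_k)\ge0$ whenever $Ax_k\to0$.
\item[iii)] For $f=\delta_C$, the condition in ii) fails if and only if there are $\eps>0$ and $x_k\in C$ with $Ax_k\to0$ and $a(x_k)=\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Theorem~\ref{th:R} gives $a=b_1+b_2$ with $b_1\le f$ and $b_2\le\delta_M$. On $M$ the function $b_2$ is a constant $\gamma\le0$, and $b_1+\gamma$ is a $0$-extension.

ii) An $\eps$-extension has the form $a-\eps+\ip{A(\cdot)}{y^*}$, which proves necessity. Conversely, the lsc hull of the convex function $q(y)=\inf\{(f-a)(x):Ax=y\}$ is finite and nonnegative at $0$. Hence $q$ has an affine minorant $d$ with $d(0)=-\eps$, and $a+d\circ A$ is an $\eps$-extension.

iii) If the condition fails, there are $\eps>0$ and $x_k\in C$ with $Ax_k\to0$ and $a(x_k)\ge\eps$. Fix $x_0\in C\cap M$ and replace $x_k$ by the point of $[x_0,x_k]$ at which $a=\eps$. The converse is clear.
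\end{proof}

For an affine map $T$ we put $(Tf)(y)=\inf\{f(x):Tx=y\}$.

\begin{lemma}\label{le:ops}
Each of the classes $\cG,\cS,\cC$ contains the polyhedral functions. Together with $f$ it contains those of the functions $\lambda f+d$, $f+\delta_N$, $f\circ T$ and $Tf$ that are proper, where $\lambda>0$, $d$ and $T$ are affine, and $N$ is a flat.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{le:ext}~i) and Theorem~\ref{th:R}~iv), and the case of $\lambda f+d$ is immediate. Let $(M,a)$, with $M=A^{-1}(0)$, be a test pair for one of the other three functions. Take $\eps>0$, or $\eps=0$ for the class $\cS$.

For $f+\delta_N$ write $N=B^{-1}(0)$. Since $(M\cap N,a)$ is a test pair for $f$, we have $a-\eps+\ip{A(\cdot)}{y^*}+\ip{B(\cdot)}{z^*}\le f$ for some $y^*,z^*$. Omitting the term with $B$ gives the required extension.

For $f\circ T$ choose $z_0\in M$ with $f(Tz_0)<+\infty$. The function $a$ is bounded above, hence constant, on $\{z\in M:Tz=Tz_0\}$. Therefore $a=a'\circ T$ on $M$ for some affine $a'$, and $(T(M),a')$ is a test pair for $f$. Composing one of its $\eps$-extensions with $T$ gives the required one.

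For $Tf$, the test pair $(T^{-1}(M),a\circ T)$ for $f$ yields $y^*$ with $(a-\eps+\ip{A(\cdot)}{y^*})\circ T\le f$. This means $a-\eps+\ip{A(\cdot)}{y^*}\le Tf$.

In all three cases the infimum associated with $(M,a)$ equals the one associated with the indicated test pair for $f$, and it is attained if the latter is.
\end{proof}

It remains to treat sums. The next lemma deduces a sandwich property for two functions from the extension property of each.

\begin{lemma}\label{le:sandwich}
Let $f,g\in\cG$ with $\dom f\cap\dom g\neq\emptyset$, let $a\le f+g$ be affine and let $\eps>0$. Then $a-\eps=b_1+b_2$ with affine functions $b_1\le f$ and $b_2\le g$. If $f,g\in\cS$, this also holds for $\eps=0$.
\end{lemma}

\begin{proof}
We use induction on $\dim\dom f+\dim\dom g$. If the relative interiors of the domains meet, Theorem~\ref{th:R}~i) applies. Otherwise, take an affine $u$ with $u\ge0$ on $\dom f$ and $u\le0$ on $\dom g$ which does not vanish identically on their union. The hyperplane $H=u^{-1}(0)$ contains $\dom f\cap\dom g$. So $f+\delta_H$ and $g+\delta_H$ have the sum $f+g$, and the total dimension of their domains is smaller. By Lemma~\ref{le:ops} and the induction hypothesis, $a-\eps/3=a_1+a_2$ with $a_1\le f$ and $a_2\le g$ on $H$. Extending the test pairs $(H,a_1)$ and $(H,a_2)$, we find $s,t\in\R$ with
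\[
a_1-\eps/3+su\le f,\qquad a_2-\eps/3+tu\le g .
\]
Because of the signs of $u$ on the two domains, the first inequality persists when $s$ decreases and the second when $t$ increases. We may thus take $s=-r$ and $t=r$ for a large $r$. The two left-hand sides then add up to $a-\eps$.
\end{proof}

For primal attainment we need a substitute for compactness.

\begin{lemma}\label{le:comp}
Let $f\in\cC$ be nonnegative and let $A$ be affine. If $f(x_k)\to0$ and $Ax_k\to0$, there is a point $x$ with $f(x)=0$ and $Ax=0$.
\end{lemma}

\begin{proof}
Suppose first that $0\notin A(\dom f)$. Choose $x_0\in\dom f$ and put
\[
w=Ax_0,\qquad s(x)=\ip{Ax}{w}/\|w\|^2,\qquad Bx=Ax-s(x)w .
\]
The flat $N=B^{-1}(0)$ contains $x_0$, and $s(x_0)=1$. Since $s$ has no zero on the convex set $N\cap\dom f$, it is positive there. As $f\in\cC$, the infimum $\gamma$ of $f+s$ over $N$ is attained, so $\gamma>0$. But $Bx_k\to0$ and $f(x_k)+s(x_k)\to0$, which contradicts Lemma~\ref{le:ext}~ii) for the test pair $(N,\gamma-s)$.

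Hence $A^{-1}(0)$ meets $\dom f$. By Lemma~\ref{le:ext}~ii) the infimum of $f$ over this flat is $0$, and it is attained.
\end{proof}

\begin{proposition}\label{pr:sets}
A nonempty convex set $C$ is gap-free if and only if all its affine images satisfy \eqref{eq:seg}. Moreover, $\delta_C\in\cC$ if and only if $C\in\cK$.
\end{proposition}

\begin{proof}
Let $C$ be gap-free. Its affine images are gap-free by Lemma~\ref{le:ops}, so it suffices to check \eqref{eq:seg} for $C$. Suppose that $x\in C$, $y\in\cl C$ and $z\in\;]x,y[\;\setminus\, C$. Let $M$ be the line through these points and let $a$ be affine with $a(z)=0$ and $a(y)=1$. Then $(M,a)$ is a test pair for $\delta_C$, and a sequence in $C$ converging to $y$ contradicts Lemma~\ref{le:ext}~ii). If $C$ is not gap-free, take $A,a,\eps$ from Lemma~\ref{le:ext}~iii). The image $(A,a)(C)$ contains a point $(0,r)$ with $r\le0$, and its closure contains $(0,\eps)$. It does not contain $(0,\eps/2)$, so it violates \eqref{eq:seg}.

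If $\delta_C\in\cC$, then $C\in\cK$ by Lemma~\ref{le:comp}. If $C\in\cK$, then $C$ is gap-free by the first part. Further, $a(C\cap A^{-1}(0))$ is a section of the closed set $(A,a)(C)$, so it contains its supremum when that is finite.
\end{proof}

\begin{proposition}\label{pr:sum}
If $f$ and $g$ belong to one of the classes $\cG,\cS,\cC$ and their domains meet, then $f+g$ belongs to the same class.
\end{proposition}

\begin{proof}
Let $(M,a)$ be a test pair for $f+g$, and let $\eps>0$, or $\eps=0$ for $\cS$. Lemma~\ref{le:sandwich} applied to $f$ and $g+\delta_M$ gives $a-\eps/2=b_1+b_2$, where $b_1\le f$ and $(M,b_2)$ is a test pair for $g$. If $b$ is an $\eps/2$-extension of this pair, then $b_1+b$ is an $\eps$-extension of $(M,a)$. This settles $\cG$ and $\cS$.

For $\cC$ we first prove the following claim.

\smallskip
\emph{If $f,g\in\cC$ are nonnegative and $f(x_k)+g(y_k)+\|x_k-y_k\|\to0$, then the sets $F=f^{-1}(0)$ and $G=g^{-1}(0)$ meet.}
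\smallskip

By Lemma~\ref{le:comp}, the convex sets $F$ and $G$ are nonempty and belong to $\cK$. Consider a counterexample with $\dim F+\dim G$ minimal.

We have $0\in\cl(F-G)$. Otherwise some affine $h$ satisfies $h\le-1$ on $F$ and $h\ge1$ on $G$. Since $h(x_k)-h(y_k)\to0$, along a subsequence either $h(x_k)\ge-1/2$ or $h(y_k)\le1/2$. By symmetry, assume the former. Fix $x_0\in F$ and take $x_k'\in[x_0,x_k]$ with $h(x'_k)=-1/2$. Then $f(x'_k)\le f(x_k)\to0$, and Lemma~\ref{le:comp} provides a point of $F$ at which $h=-1/2$. This is impossible.

We may therefore choose new sequences $x_k\in F$ and $y_k\in G$ with $x_k-y_k\to0$. Separate the disjoint sets $F$ and $G$ by a function $u$ as in Theorem~\ref{th:R}~ii). The functions $f_1=u+\delta_F$ and $g_1=-u+\delta_G$ are nonnegative. They belong to $\cC$ by Proposition~\ref{pr:sets}, and $f_1(x_k)+g_1(y_k)=u(x_k)-u(y_k)\to0$. Their zero sets $F\cap u^{-1}(0)$ and $G\cap u^{-1}(0)$ are disjoint and have smaller total dimension. This contradiction proves the claim.

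Now let $f,g\in\cC$. Replacing $f$ by $f+\delta_M-a-\inf_M(f+g-a)$, we may assume that $\inf(f+g)=0$, and must show that this infimum is attained. Restrict both functions to a separating hyperplane as in the proof of Lemma~\ref{le:sandwich}, and repeat until the relative interiors of the domains meet. This changes neither $f+g$ nor membership in $\cC$. By Theorem~\ref{th:R}~i) there is now an affine $b$ with $f-b\ge0$ and $g+b\ge0$. The claim, applied to these two functions and to a minimizing sequence $x_k=y_k$ of $f+g$, yields a zero of $f+g$.
\end{proof}

\begin{remark}\label{re:stable}
Apply Lemma~\ref{le:ops} and Proposition~\ref{pr:sum} to indicator functions. The class of gap-free sets, the class $\cH$ and the class $\cK$ contain all polyhedra. Each is stable under affine images, nonempty affine preimages and nonempty finite intersections, and so under products and Minkowski sums. For $\cK$ this is known \cite{K1960,MNS}.
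\end{remark}

We can now prove the first main result.

\begin{theorem}\label{th:main1}
Let $\cF$ be a library. The pair $(GP)$--$(GD_c)$ satisfies, for every $\cF$-model,
\begin{enumerate}
\item[i)] zero duality gap if and only if $\cF\subseteq\cG$;
\item[ii)] strong duality if and only if $\cF\subseteq\cS$;
\item[iii)] converse duality if and only if $\cF\subseteq\cC$;
\item[iv)] total duality if and only if $\cF\subseteq\cS\cap\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\cF$ is contained in one of these classes, then every $\cF$-model $\Phi$ belongs to that class, by Lemma~\ref{le:ops} and Proposition~\ref{pr:sum}. There is nothing to prove if $v(GP)=-\infty$. Otherwise $X\times\{0\}$ and the constant $v(GP)$ form a test pair for $\Phi$. An $\eps$-extension of it gives
\[
v(GP)-\eps+\ip{y}{y^*}\le\Phi(x,y)\qquad\text{for all }(x,y).
\]
By \eqref{eq:dual} there is no duality gap, and for $\eps=0$ we obtain a dual solution. If $\Phi\in\cC$, the same test pair shows that $(GP)$ is solvable.

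Conversely, let $(A^{-1}(0),a)$ be a test pair for $f\in\cF$ and consider the model
\[
\Phi(x,y)=f(x)-a(x)+\delta_{\{0\}}(Ax-y).
\]
Here $0\le v(GP)<+\infty$. If there is no duality gap, then for each $\eps>0$ some $y^*$ satisfies $a-\eps+\ip{A(\cdot)}{y^*}\le f$. Under strong duality this holds with $\eps=0$. Finally, $(GP)$ is the problem of minimizing $f-a$ over $A^{-1}(0)$.
\end{proof}

\subsection{Membership tests and application to Lagrange duality}

Membership in $\cG$ or $\cS$ can be checked with one scalar multiplier at a time. We count a convex set $C$ among its own faces, and recall that each nonempty face $F$ satisfies $F=C\cap\aff F$.

\begin{proposition}\label{pr:test}
A proper convex function $f$ is gap-free if and only if the following holds. Let $F$ be a face of $\dom f$ and let $u$ be affine and nonnegative on $F$, with $\emptyset\ne F\cap u^{-1}(0)\ne F$. Then for every affine $a$ with $a\le f$ on $F\cap u^{-1}(0)$ and every $\eps>0$ there is $s\in\R$ such that
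\[
a-\eps+su\le f\quad\text{on }F.
\]
The same condition with $\eps=0$ characterizes $\cS$.
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{le:ops}, as $f+\delta_F=f+\delta_{\aff F}$. For sufficiency we show by induction on $\dim F$ that $f+\delta_F$ is in the class for each nonempty face $F$. Let $(M,a)$ be a test pair for this function. If $M$ meets $\ri F$, use Lemma~\ref{le:ext}~i). If not, Theorem~\ref{th:R}~ii) gives $u$ with $u\ge0$ on $F$ and $u\le0$ on $M$. As $M$ is a flat meeting $F$, the function $u$ vanishes on $M$, and so it does not vanish identically on $F$. Thus $F_1=F\cap u^{-1}(0)$ is a face of smaller dimension containing $F\cap M$. Take an $\eps/2$-extension $a_1$ of $(M,a)$ for $f+\delta_{F_1}$. For a suitable $s$, the function $a_1-\eps/2+su$ is an $\eps$-extension for $f+\delta_F$.
\end{proof}

By Lemma~\ref{le:ext}~i), every proper convex function with relatively open domain lies in $\cS$, and so every nonempty relatively open convex set lies in $\cH$. Further gap-free sets are provided by even convexity.

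\begin{proposition}\label{pr:ex}
A nonempty e-convex set $C$ is gap-free in each of the following cases:
\begin{enumerate}
\item[i)] $\cl C$ is gap-free;
\item[ii)] $\dim C\le2$;
\item[iii)] every halfline in $C\setminus\ri C$ is part of a line contained in $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) By \eqref{eq:seg}, each test pair for $\delta_C$ is one for $\delta_{\cl C}$.

ii) By i) we may assume that $C$ is closed. An affine image of $C$ is then either affinely isomorphic to $C$, hence closed, or contained in a line. In both cases it satisfies \eqref{eq:seg}, and Proposition~\ref{pr:sets} applies.

iii) Suppose that the test of Proposition~\ref{pr:test} fails for $F,u,a$, and fix $x_0\in F_1=F\cap u^{-1}(0)$. By Lemma~\ref{le:ext}~iii) there are $\eps>0$ and $x_k\in F$ with $u(x_k)\to0$ and $a(x_k)=\eps$. Note that $F=C\cap\aff F$ is e-convex. Let $L$ be the lineality space of $\cl C$. By \eqref{eq:seg} we have $C+L=C$, hence $F+L=F$ and $F_1+L=F_1$. It follows that $u$ and $a$ are constant along $L$, and we may assume $x_k-x_0\in L^\perp$.

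If $(x_k)$ is unbounded, let $d\in L^\perp$ be a cluster point of $(x_k-x_0)/\|x_k-x_0\|$. The halfline $x_0+\R_+d$ lies in $\cl F\cap u^{-1}(0)$, so by \eqref{eq:seg} it lies in $F_1\subseteq C\setminus\ri C$. The hypothesis gives $d\in L$, which is absurd. So $(x_k)$ has a cluster point $\bar x\in\cl F$, with $u(\bar x)=0$ and $a(\bar x)=\eps$. Then $[x_0,\bar x[\;\subseteq F_1$, although $a\le0$ on $F_1$. This is again a contradiction.
\end{proof}

We can now say exactly which functions may be used in inequality constraints.

\begin{corollary}\label{co:lagrange}
Let $\mathcal L$ be the class of proper convex functions with gap-free epigraph.
\begin{enumerate}
\item[i)] $\mathcal L$ is stable under positive combinations, finite maxima and affine substitutions, as long as the result is proper.
\item[ii)] Let $g_0,\dots,g_m\in\mathcal L$ and $D=\bigcap_j\dom g_j$. If some $x\in D$ satisfies $g_j(x)\le0$ for all $j\ge1$, then
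\[
\inf\{g_0(x):g_j(x)\le0,\ j\ge1\}=\sup_{\mu\in\R^m_+}\ \inf_{x\in D}\Big\{g_0(x)+\sum_{j=1}^m\mu_jg_j(x)\Big\}.
\]
\item[iii)] If a proper convex function $g$ is not in $\mathcal L$, this equality fails for some feasible program in the variables $(x,t)$ whose data are affine, except for one constraint $g(x)-t\le0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The epigraphs in i) are obtained by the operations of Remark~\ref{re:stable}. For ii) apply Theorem~\ref{th:main1} to
\[
\Phi((x,t),y)=t+\delta_{\epi g_0}(x,t)+\sum_{j=1}^m\delta_{\epi g_j}(x,y_j)
\]
and put $\mu=-y^*$ in \eqref{eq:dual}. For iii) take a test pair $(A^{-1}(0),a)$ for $\delta_{\epi g}$ that has no $\eps$-extension for some $\eps>0$. Minimize $-a(x,t)$ subject to $g(x)-t\le0$ and $\pm A(x,t)\le0$. The optimal value is nonnegative. If the equality held, some $\mu\ge0$ and $y^*$ would satisfy
\[
-a(x,t)+\mu(g(x)-t)-\ip{A(x,t)}{y^*}\ge-\eps\qquad\text{on }\dom g\times\R .
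\]
Then $a-\eps+\ip{A(\cdot)}{y^*}$ would be an $\eps$-extension.
\end{proof}

\begin{example}
By Proposition~\ref{pr:ex}~ii), $\mathcal L$ contains all proper e-convex functions of one variable, and hence all their separable sums. By iii), it contains every finite \emph{faithfully convex} function, that is, one which is affine on a segment only if it is affine on the whole line through it. All finite real analytic convex functions are of this kind. Again by iii), $\mathcal L$ contains the lsc strictly convex functions with open domain, such as $-\log\det$, and the indicator functions of nonempty bounded e-convex sets. The first type gives the zero duality gap theorems for separable programs in \cite{R1984,T2009}, and the second gives that of \cite{R1971} for finite data. Corollary~\ref{co:lagrange} allows all these types in one program, and even in one constraint.

On the other hand, a gap-free convex cone containing $0$ has closed linear images by Proposition~\ref{pr:sets}, so it is polyhedral by Theorem~\ref{th:Mirkil} (compare \cite{SN2003}). Thus a nonpolyhedral norm belongs to $\cS$ but not to $\mathcal L$. It is harmless as a term of the objective, while its epigraph can cause a gap as a constraint.
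\end{example}

\section{Even Convexity of the Value Function}\label{se4}

\subsection{A dichotomy for e-convex sets}

For a family $\cD$ of nonempty convex sets, let $[\cD]$ consist of the nonempty sets
\[
T\Big(\bigcap_{i=1}^mT_i^{-1}(C_i)\Big),
\]
where $T,T_i$ are affine and each $C_i$ is a polyhedron or belongs to $\cD$.

\begin{lemma}\label{le:H}
Every set $C\in\cH$ is e-convex.
\end{lemma}

\begin{proof}
Let $z\notin C$ and $x\in C$. An affine function with value $0$ at $z$ and $-1$ at $x$ is nonpositive on the intersection of $C$ with the line through these points. Hence there is an affine $b_x$ with $b_x\le0$ on $C$, $b_x(z)=0$ and $b_x(x)=-1$. Choose finitely many of the functions $b_x$ which span all of them, and let $b$ be their sum. Then $b(z)=0$ and $b\le0$ on $C$. If $b$ vanished at some $x\in C$, so would each chosen function, and therefore also $b_x$. Thus $b<0$ on $C$.
\end{proof}

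\begin{theorem}\label{th:sets}
For a family $\cD$ of nonempty convex sets the following are equivalent:
\begin{enumerate}
\item[i)] every set in $[\cD]$ is e-convex;
\item[ii)] $T_1(C_1)+T_2(C_2)$ is e-convex for all $C_1,C_2\in\cD$ and all affine maps $T_1,T_2$ into a common space;
\item[iii)] $\cD\subseteq\cK$ or $\cD\subseteq\cH$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets in ii) belong to $[\cD]$, so i) implies ii). By Remark~\ref{re:stable} we have $[\cK]=\cK$ and $[\cH]=\cH$. Closed convex sets are e-convex, so Lemma~\ref{le:H} shows that iii) implies i).

Assume ii), and suppose that some $C_1\in\cD$ is not in $\cK$. Then $C_1$ has an affine image $D$ that is not closed, and $D$ is e-convex by ii) with $T_2=0$. Take $z\in\cl D\setminus D$ and an affine $u$ with $u(z)=0$ and $u<0$ on $D$. The interval $I=u(D)$ is an affine image of $C_1$ with
\[
I\subseteq\;]-\infty,0[\qquad\text{and}\qquad\sup I=0 .
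\]
Let $C\in\cD$ be arbitrary and let $(A^{-1}(0),a)$ be a test pair for $\delta_C$. The set $(A,a)(C)+(\{0\}\times I)$ is e-convex by ii), and it does not contain the origin. Hence there are $y^*$ and $\beta\in\R$ with
\[
\ip{Ax}{y^*}+\beta(a(x)+t)<0\qquad\text{for all }x\in C,\ t\in I .
\]
For $x\in C\cap A^{-1}(0)$ we have $a(x)+t<0$, so $\beta>0$. Letting $t\to0$ shows that $a+\ip{A(\cdot)}{y^*/\beta}$ is a $0$-extension. Thus $\cD\subseteq\cH$.
\end{proof}

An open halfline belongs to $\cH\setminus\cK$. A closed disc belongs to $\cK\setminus\cH$, as one sees by testing on a tangent line. Consequently \emph{$\cK$ and $\cH$ are the only two maximal classes of nonempty e-convex sets that are stable under affine images and Minkowski sums.}

\subsection{Application to the closedness-type conditions}

We say that a library $\cF$ is \emph{unmixed} if the domains of its members all belong to $\cK$ or all belong to $\cH$.

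\begin{theorem}\label{th:main2}
Let $\cF$ be a library.
\begin{enumerate}
\item[i)] Every $\cF$-model has an e-convex value function if and only if $\cF$ is unmixed and $\cF\subseteq\cG$.
\item[ii)] Every $\cF$-model satisfies \eqref{C5b} if and only if $\cF$ is unmixed and $\cF\subseteq\cC$.
\item[iii)] Every $\cF$-model satisfies \eqref{C5} if and only if $\cF$ is unmixed and $\cF\subseteq\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\cD=\{\dom f:f\in\cF\}$. For each model, $\dom p=\Pr_Y(\dom\Phi)$ belongs to $[\cD]$. Conversely, if $D=T(\bigcap_iT_i^{-1}(\dom f_i))\in[\cD]$ and $z\in D$, then the model $\sum_if_i(T_ix)+\delta_{\{0\}}(Tx-z-y)$ has $\dom p=D-z$. By Theorem~\ref{th:sets},
\begin{equation}\label{eq:unmixed}
\cF\text{ is unmixed}\iff\dom p\text{ is e-convex for every }\cF\text{-model}.
\end{equation}

i) Let all value functions be e-convex and fix a model $\Phi$. The model $\Phi(x,y)+t$, with an additional primal variable $t\in\R$, has a value function with epigraph $\dom p\times\R$. So $\dom p$ is e-convex, and $\cF$ is unmixed by \eqref{eq:unmixed}. Next, suppose that $p(0)$ is finite and $r<p(0)$. There are $y^*,\beta$ with $\ip{y}{y^*}+\beta(t-r)<0$ for all $(y,t)\in\epi p$. The point $(0,p(0))$ shows that $\beta<0$. Hence $p(y)\ge r+\ip{y}{y^*/|\beta|}$ for all $y$, and $v(GD_c)\ge r$. Thus no model has a duality gap, and $\cF\subseteq\cG$ by Theorem~\ref{th:main1}.

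Conversely, let $\cF\subseteq\cG$ be unmixed and let $(z,r)\notin\epi p$. If $z\notin\dom p$, then by \eqref{eq:unmixed} some affine function of $y$ alone vanishes at $(z,r)$ and is negative on $\epi p$. If $z\in\dom p$, then $p(z)$ is finite and exceeds $r$. Theorem~\ref{th:main1}, applied to $\Phi(\cdot,z+\cdot)$, yields an affine $d\le p$ with $d(z)>r$. The function $(y,t)\mapsto d(y)-t-d(z)+r$ vanishes at $(z,r)$ and is negative on $\epi p$.

ii) Condition \eqref{C5b} says that $p$ is e-convex and that its finite values are attained. The claim follows from i) and Theorem~\ref{th:main1}~iii), the latter applied to the models $\Phi(\cdot,y+\cdot)$ with $y\in\dom p$.

iii) By \eqref{eq:c}, each side of \eqref{C5} is the product of a nonempty set of pairs $(x^*,r)$ and a nonempty set of pairs $(u^*,\alpha)$. Each factor on the left is contained in the corresponding factor on the right. So \eqref{C5} is equivalent to the conjunction of the following two statements, in which $a$ ranges over the affine functions on $X$.
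\begin{enumerate}
\item[(A)] If $a\le\Phi(\cdot,0)$, there is $y^*$ with $a(x)+\ip{y}{y^*}\le\Phi(x,y)$ for all $(x,y)$.
\item[(B)] If $a<0$ on $\dom\Phi(\cdot,0)$, there is $v^*$ with $a(x)+\ip{y}{v^*}<0$ on $\dom\Phi$.
\end{enumerate}
If $\cF\subseteq\cS$, then $\Phi\in\cS$, which gives (A). Conversely, (A) for constant $a$ is strong duality. Hence (A) holds for all models if and only if $\cF\subseteq\cS$. It remains to show that (B) holds for all models if and only if $\cF$ is unmixed.

Let $\cF$ be unmixed and let $a<0$ on $\dom\Phi(\cdot,0)$. The set $\{(y,a(x)):(x,y)\in\dom\Phi\}$ belongs to $[\cD]$, so it is e-convex, and it misses the origin. Thus $\ip{y}{w^*}+\beta a(x)<0$ on $\dom\Phi$ for some $w^*,\beta$. A feasible point of $(GP)$ shows that $\beta>0$, and $v^*=w^*/\beta$ satisfies (B).

Finally, let (B) hold for all models. Fix a model $\Phi$ and $z\notin\dom p$, and consider the model $\Psi((x,t),y)=\Phi(x,y+tz)$. Since $\dom p$ is convex and contains $0$, we have $t-1<0$ on $\dom\Psi(\cdot,0)$. By (B) there is $v^*$ such that
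\[
t-1+\ip{y}{v^*}<0\qquad\text{whenever }y+tz\in\dom p .
\]
Taking $y=-tz$ with arbitrary $t\in\R$ gives $\ip{z}{v^*}=1$. Taking $t=0$ then gives $\ip{y-z}{v^*}<0$ on $\dom p$. So $\dom p$ is e-convex, and \eqref{eq:unmixed} completes the proof.
\end{proof}

In particular there are exactly two maximal libraries whose value functions are all e-convex, namely $\{f\in\cG:\dom f\in\cK\}$ and $\{f\in\cG:\dom f\in\cH\}$. The result is simplest for libraries of constraint sets, which by way of epigraphs cover functions that are used both in the objective and in the constraints.

\begin{corollary}\label{co:dich}
Let $\cF=\{\delta_C:C\in\cD\}$ for a family $\cD$ of nonempty convex sets.
\begin{enumerate}
\item[i)] Converse duality for all $\cF$-models, \eqref{C5b} for all $\cF$-models, and $\cD\subseteq\cK$ are equivalent.
\item[ii)] Strong duality for all $\cF$-models, \eqref{C5} for all $\cF$-models, and $\cD\subseteq\cH$ are equivalent.
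\item[iii)] All proper value functions of $\cF$-models are e-convex if and only if the statements in i) hold or those in ii) hold. The improper value functions are then e-convex too.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\cF\subseteq\cC$ means $\cD\subseteq\cK$ and $\cF\subseteq\cS$ means $\cD\subseteq\cH$. In either case $\cF$ is unmixed and contained in $\cG$. So Theorems~\ref{th:main1} and~\ref{th:main2} give everything except the necessity in iii). This follows from Theorem~\ref{th:sets}, because up to a translation the indicator function of each set in $[\cD]$ is a value function.
\end{proof}

Mixing two e-convex functions can destroy \eqref{C5b} while leaving converse duality intact.

\begin{example}
Let $B$ be the closed unit disc in $\R^2$, and let $\varphi(t)=t\log t$ for $t>0$ and $\varphi(t)=+\infty$ for $t\le0$. Both $\delta_B$ and $\varphi$ are e-convex and belong to $\cC$, so all their models satisfy converse duality. Consider
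\[
\Phi(x,y)=\delta_B(y_1,x)+\varphi(y_2-x),\qquad x\in\R,\ y\in\R^2 .
\]
The value function is proper, with $\dom p=\{y:|y_1|\le1,\ y_2>-(1-y_1^2)^{1/2}\}$ and $p(1,t)=\varphi(t)$. Suppose that an affine $u$ vanishes at $((1,0),1)\notin\epi p$ and is negative on $\epi p$. Since $((1,0),r)\in\cl(\epi p)$ for all $r\ge0$, the function $u$ does not depend on the last variable. The only line supporting $\dom p$ at $(1,0)$ is $y_1=1$, and this line meets $\dom p$. So no such $u$ exists, and $p$ is not e-convex.
\end{example}

\section{Total Duality and Saddle-Points}\label{se5}

For an e-convex perturbation function, total duality with a finite optimal value is characterized in \cite[Sect.~5]{FGV} by saddle-points of the $c$-Lagrangian. By Theorem~\ref{th:main1}, the constraint sets for which total duality always holds are those in $\cK\cap\cH$. They have an explicit description.

\begin{proposition}\label{pr:total}
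If $C\in\cH$, then the cone $\R_+(C-x)$ is polyhedral for every $x\in C$. Conversely, each $C\in\cK$ with this property belongs to $\cH$. The semialgebraic members of $\cK\cap\cH$ are the polyhedra.
\end{proposition}

\begin{proof}
Let $C\in\cH$ and $x\in C$, and let $T$ be linear. The set $D=T(C-x)$ belongs to $\cH$ and contains $0$. Suppose that $y\in\cl(\R_+D)\setminus\R_+D$. A linear function with value $1$ at $y$ is nonpositive on $D\cap\R y$. A $0$-extension of it from the line $\R y$ is linear, nonpositive on $D$ and equal to $1$ at $y$, which is impossible. So all linear images of $\R_+(C-x)$ are closed, and Theorem~\ref{th:Mirkil} applies.

For the converse let $(M,a)$ be a test pair for $\delta_C$. As $C\in\cK$, the function $a$ attains its maximum over $C\cap M$ at some $x$. The polyhedron $Q=x+\R_+(C-x)$ contains $C$, and $a\le a(x)\le0$ on $Q\cap M$. A $0$-extension for $\delta_Q$ is also one for $\delta_C$.

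Let $C\in\cK\cap\cH$ be semialgebraic, and work in $\aff C$. Since the cones $\R_+(C-x)$ are finitely generated, the closed set $C$ agrees with a polyhedron near each of its points. Hence it has countably many facets and is the intersection of the corresponding halfspaces. The outer unit normals of the facets form a countable semialgebraic set, which must be finite.
\end{proof}

The first statement also explains the dichotomy of Section~\ref{se4}. Once a single strict inequality is allowed, even convexity can be stable only if every constraint set omits all of its curved boundary.

Gap-free sets are also exactly the sets for which the minimax equality needs no compactness. Let $C,D$ be nonempty convex sets, let $K(x,y)$ be affine in each variable, and put
\[
\overline v=\inf_{x\in C}\sup_{y\in D}K(x,y),\qquad
\underline v=\sup_{y\in D}\inf_{x\in C}K(x,y).
\]

\begin{theorem}\label{th:minimax}
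Suppose that $\overline v$ and $\underline v$ are finite.
\begin{enumerate}
\item[i)] If $C$ and $D$ are gap-free, then $\overline v=\underline v$.
\item[ii)] If $C,D\in\cK\cap\cH$, then $K$ has a saddle-point on $C\times D$.
\end{enumerate}
If $C$ does not satisfy the hypothesis of i), respectively ii), then the conclusion fails for some polyhedron $D$ and some $K$ with $\overline v$ and $\underline v$ finite.
\end{theorem}

\begin{proof}
We can write $K(x,y)=\ip{T_1x}{T_2y}$ with affine maps $T_1,T_2$. By Remark~\ref{re:stable} we may pass to the images and assume that $K(x,y)=\ip{x}{y}$. Let $\sigma$ be the support function of $D$, so that $\overline v=\inf(\delta_C+\sigma)$. We show by induction on $\dim C+\dim\dom\sigma$ that for each $\eps>0$
\begin{equation}\label{eq:mm}
\text{there is }y\in D\text{ with }\ip{x}{y}\ge\overline v-\eps\text{ for all }x\in C .
\end{equation}
Recall from Proposition~\ref{pr:sets} that $D$ satisfies \eqref{eq:seg}.

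Suppose that $\ri C$ meets $\ri\dom\sigma$. Since $\sigma^*=\delta_{\cl D}$, Theorem~\ref{th:R}~i) gives $\bar y\in\cl D$ with $\ip{\cdot}{\bar y}\ge\overline v$ on $C$. As $\underline v>-\infty$, there is $y_0\in D$ for which $\ip{\cdot}{y_0}$ is bounded below on $C$. The points of $[y_0,\bar y[$ close to $\bar y$ satisfy \eqref{eq:mm}, as does $\bar y$ itself if it lies in $D$.

Otherwise, separate $C$ and the cone $\dom\sigma$ by a function $u$ as in Theorem~\ref{th:R}~ii). It vanishes at a common point $x_0$ of these sets and is nonpositive on $\R_+x_0$. Hence $u(0)=0$, say $u=\ip{\cdot}{w}$. Since $u\le0$ on $\dom\sigma$, the sets $D$ and $D+\R_+w$ have the same support function, and so the same closure. By \eqref{eq:seg} it follows that $D+\R_+w\subseteq D$. The sets $C_1=C\cap w^\perp$ and $D_1=D+\R w$ are gap-free, and the support function of $D_1$ is $\sigma+\delta_{w^\perp}$. Passing to them leaves $\overline v$ unchanged, does not decrease $\underline v$ and lowers the total dimension. By induction there is $y_1\in D_1$ with $\ip{\cdot}{y_1}\ge\overline v-\eps/2$ on $C_1$, and we may take $y_1\in D$ because $w\perp C_1$. As $C$ is gap-free, some $s\in\R$ satisfies
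\[
\ip{x}{y_1+sw}\ge\overline v-\eps\qquad\text{for all }x\in C .
\]
Since $u\ge0$ on $C$, we may take $s\ge0$, and then $y_1+sw\in D$. This proves \eqref{eq:mm} and i).

If $C\in\cH$ and $D\in\cK$, the same induction works with $\eps=0$, because $D$ is closed, $C_1\in\cH$ and $D_1\in\cK$. So the supremum defining $\underline v$ is attained. Exchanging the two variables and the sign of $K$ gives ii).

Now let $C$ not be gap-free, and take $A,a,\eps,x_k$ from Lemma~\ref{le:ext}~iii), where $A$ has values in $\R^m$. Put $D=\R^m\times[0,1]$ and
\[
K(x,(y,\theta))=\ip{Ax}{y}-\theta a(x)-(1-\theta)\eps .
\]
Then $0\le\overline v<+\infty$. On the other hand $\underline v=-\eps$, since $K(\cdot,(0,0))=-\eps$ and $K(x_k,(y,\theta))\to-\eps$ for all $(y,\theta)$.

Finally, let $C$ be gap-free but not in $\cK\cap\cH$. Then some test pair $(A^{-1}(0),a)$ for $\delta_C$ lacks a minimizer or a $0$-extension. For $D=\R^m$ and $K(x,y)=\ip{Ax}{y}-a(x)$ both values are finite, and a saddle-point would supply both a minimizer and a $0$-extension.
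\end{proof}

\section{Concluding Remarks and an Open Question}\label{se6}

For each of the four duality statements there is one largest family of data that needs no regularity condition. For the even convexity of the value function there are two maximal families. Theorem~\ref{th:main2} shows precisely what the conditions \eqref{C5} and \eqref{C5b} demand of a library beyond the duality they guarantee: the library must be unmixed.

Theorem~\ref{th:main1} remains valid when $X$ and $Y$ are separated locally convex spaces and the $T_i$ are continuous, provided the library functions live on finite dimensional spaces. Indeed, $\Phi=h\circ T$ with $T=(T_1,\dots,T_m)$ and $h(z)=\sum_i\lambda_if_i(z_i)$, and it suffices to use the test pair $(T(X\times\{0\}),v(GP))$ for $h$. Some restriction on the dimension is necessary, because infinitely many linear equations already produce a gap. For $X=Y=\ell^2$, minimize $\sum_nx_n/n$ subject to $x_n/n=y_n$ for all $n$. Then $p(0)=0$, while $p(y)=\sum_ny_n$ for finitely supported $y$, so $p$ is unbounded below near $0$.

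The proof of Theorem~\ref{th:main2}~i) uses an improper value function in one step. By Corollary~\ref{co:dich} this is avoidable for libraries of constraint sets. We leave open the classification of general libraries for which only the proper value functions are required to be e-convex.

\begin{thebibliography}{99}

\bibitem{B2008} D.~P. Bertsekas. Extended monotropic programming and duality. \emph{J. Optim. Theory Appl.}, 139:209--225, 2008.

\bibitem{BBY2014} J.~M. Borwein, R.~S. Burachik and L.~Yao. Conditions for zero duality gap in convex programming. arXiv:1211.4953.

\bibitem{BW1981} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{BC2010} R.~I. Bo\c{t} and E.~R. Csetnek. On a zero duality gap result in extended monotropic programming. \emph{J. Optim. Theory Appl.}, 147:473--482, 2010.

\bibitem{F2015} M.~D. Fajardo. Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality. \emph{J. Convex Anal.}, 22:711--731, 2015.

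\bibitem{FGV} M.~D. Fajardo, S.-M. Grad and J.~Vidal. New duality results for evenly convex optimization problems. arXiv:1904.10478.

\bibitem{F1952} W.~Fenchel. A remark on convex sets and polarity. \emph{Comm. S\'em. Math. Univ. Lund}, Tome Suppl\'ementaire, 82--89, 1952.

\bibitem{GBY2006} M.~Grant, S.~Boyd and Y.~Ye. Disciplined convex programming. In \emph{Global Optimization: From Theory to Implementation}, 155--210. Springer, 2006.

\bibitem{K1959} V.~Klee. Some characterizations of convex polyhedra. \emph{Acta Math.}, 102:79--107, 1959.

\bibitem{K1960} V.~Klee. Asymptotes and projections of convex sets. \emph{Math. Scand.}, 8:356--362, 1960.

\bibitem{K1968} V.~Klee. Maximal separation theorems for convex sets. \emph{Trans. Amer. Math. Soc.}, 134:133--147, 1968.

\bibitem{KMZ2007} V.~Klee, E.~Maluta and C.~Zanco. Basic properties of evenly convex sets. \emph{J. Convex Anal.}, 14:137--148, 2007.

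\bibitem{MNS} J.~E. Mart\'inez-Legaz, D.~Noll and W.~Sosa. Non-polyhedral extensions of the Frank-and-Wolfe theorem. arXiv:1805.03451.

\bibitem{MLVP2011} J.~E. Mart\'inez-Legaz and J.~Vicente-P\'erez. The e-support function of an e-convex set and conjugacy for e-convex functions. \emph{J. Math. Anal. Appl.}, 376:602--612, 2011.

\bibitem{M1957} H.~Mirkil. New characterizations of polyhedral cones. \emph{Canad. J. Math.}, 9:1--4, 1957.

\bibitem{R1970} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{R1971} R.~T. Rockafellar. Ordinary convex programs without a duality gap. \emph{J. Optim. Theory Appl.}, 7:143--148, 1971.

\bibitem{R1984} R.~T. Rockafellar. \emph{Network Flows and Monotropic Optimization}. Wiley, 1984.

\bibitem{RVP2011} M.~M.~L. Rodr\'iguez and J.~Vicente-P\'erez. On evenly convex functions. \emph{J. Convex Anal.}, 18:721--736, 2011.

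\bibitem{S1978} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. 10th ACM Symposium on Theory of Computing}, 216--226, 1978.

\bibitem{S2025} M.~S. Scott. Bilateral facial reduction: qualification-free subdifferential calculus and exact duality. arXiv:2510.12244.

\bibitem{SN2003} A.~Shapiro and A.~Nemirovski. Duality of linear conic problems. Technical report, Georgia Institute of Technology, 2003.

\bibitem{T2009} P.~Tseng. Some convex programs without a duality gap. \emph{Math. Program.}, 116:553--578, 2009.

\end{thebibliography}

\end{document}
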